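# Online multiclass prediction on graphs from distances alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction of graph labels when the graph is hidden and the algorithm is told only the distances between the nodes queried so far. The 1-nearest neighbor algorithm can then make $\Omega(n)$ mistakes on an $n$-node graph with one cut edge. We show that $O(k+k\log(n/k))$ mistakes are nevertheless enough for $k\le n$ cut edges and any label set. This is the optimal worst-case bound even when the graph is known, and for $k=n^{o(1)}$ we also attain its leading constant. A simple and efficient variant of the nearest neighbor algorithm loses only one logarithmic factor. Finally, $O(k^2\log^2 n)$ mistakes are possible when the node whose label is copied must be chosen without looking at any label.

*Key words:* On-line learning, prediction on graphs, nearest neighbor, unknown graphs

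## 1. Introduction

We study the following game. Nature holds a connected unweighted graph $G=(V,E)$ with $n$ nodes and a labelling $\mathbf u:V\to L$. The algorithm is shown neither of them. In round $t$, Nature picks a node $q_t$ and announces its shortest-path distances $d(q_t,q_s)$ to the earlier queries. The algorithm guesses the label of $q_t$ and is then told $\mathbf u(q_t)$. We count the wrong guesses, always including the first round.

A *cut edge* is an edge whose ends have different labels, and a *boundary node* is an end of a cut edge. Let $k\ge1$ and $b$ be their numbers, so that $b\le 2k$. Let $D$ be the diameter of $G$, and put
$$\Delta=\min\{D,\;n/b\}.$$
We write $\log$ for $\log_2$.

When $G$ is known, Herbster, Lever, and Pontil [15] replace it by a path, its *spine*, and run the 1-nearest neighbor (1-NN) algorithm there. For $k\le n$, their mistake bound is
$$2k\log(n/k)+O(k).$$
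Fakcharoenphol and Kijsirikul [11] analyze 1-NN on the path combinatorially and extend this bound to every label set.

The two steps need very different information. The 1-NN algorithm reads only distances between queries, while building the spine takes a traversal of the whole graph. One cannot simply omit the spine. Take a center with one pendant leaf and $n/2-1$ legs of two edges each, and give the leaf a label different from that of all other nodes. Query the leaf and then the tips of the legs. Each tip is at distance 3 from the leaf and 4 from the other tips, so 1-NN errs every time, although $k=1$.

We ask whether this failure comes from the algorithm or from the lack of information, and we show that the distances suffice. An algorithm that knows nothing else, not even $n$, makes at most $5b\log(2\Delta)$ mistakes (Theorem 1). This is $O(k\log(2D))$, and for $k\le n$ it is $O(k+k\log(n/k))$. If $n$ is given, the bound can be made $k\log n+O(k\log\log n)$ (Theorem 2). For $k=n^{o(1)}$, this halves the leading term of the spine bound and is asymptotically optimal.

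These two bounds use a vote over many hypotheses. Our efficient algorithm instead keeps a ball around some of the mistaken queries and copies the label of the nearest ball. Its number of mistakes, its memory, and its number of operations per round are all $O(b\log^2(2\Delta))$ (Theorem 3).

The 1-NN algorithm also chooses its *source*, the node whose label it copies, without using labels. This property can be kept on every hidden graph, with $O(k^2\log^2 n)$ mistakes (Theorem 4).

All our algorithms are deterministic, and no bound depends on $L$. Sections 2, 3, and 4 treat the three algorithms in turn.

### 1.1. Other related work

Cesa-Bianchi, Gentile, and Vitale [4] give an algorithm for known trees that is optimal up to a constant factor. A spanning tree contains fewer than $b$ cut edges, so bounds of order $b\log(2\Delta)$ for a *known* graph follow from [4, 15]. A known graph also lets an algorithm exploit high connectivity [6, 16], which we do not attempt.

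Earlier models of unknown graphs reveal edges. In [5] the algorithm explores the graph and chooses its own queries. In [12] it predicts whether two nodes have the same label and receives a path joining them. For 1-NN in a metric space, the known worst-case guarantees use covers by small sets [17, 9], and in the example above such a cover has size $\Omega(n)$. We know of no earlier bound that uses only the distances between queries and is polynomial in $k$ and $\log n$.

Several of our tools are borrowed. Storing only mistakes goes back to Hart [14], and prototypes with shrinking radii to Reilly, Cooper, and Elbaum [19]. Gottlieb, Sharabi, and Weiss [13] condense a sample by dividing distances by weights, whereas our weights are subtracted. Section 2 uses weighted majority [18] with the branching technique of Auer and Long [3]. Section 4 takes the routing view of prediction from [10], and uses exponential weights as in online routing [2] and in spanning trees of low crossing number [7]. Bounding the $i$-th largest cost by a tour is standard for online Steiner trees; see, e.g., [1].

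## 2. The voting algorithm on hidden graphs

A repeated query is recognized by a zero distance, so we assume that all queries are distinct.

The *depth* $\rho(x)$ of a node $x$ is its distance to the nearest boundary node. Fix an order on the boundary nodes, and let $\beta(x)$ be the first one at distance $\rho(x)$ from $x$. The nodes with a common value of $\beta$ form a *cell*, so there are $b$ cells. Depths and cells are unknown to the algorithms.

**Lemma 1.** *For all nodes $x,y$:*

*(a) if $x$ and $y$ are in the same cell, then $\mathbf u(x)=\mathbf u(y)$ and $d(x,y)\le\rho(x)+\rho(y)$;*

*(b) if $\mathbf u(x)\ne\mathbf u(y)$, then $d(x,y)\ge\rho(x)+\rho(y)+1$;*

*(c) if a cut edge joins $\beta(x)$ and $\beta(y)$, then $d(x,y)=\rho(x)+\rho(y)+1$;*

*(d) the cell of $x$ has at least $\rho(x)+1$ nodes.*

**Proof:** A shortest path from $x$ to $\beta(x)$ has no cut edge, since the nearer end of that edge would be a closer boundary node. Hence $\mathbf u(x)=\mathbf u(\beta(x))$, and (a) follows from the triangle inequality.

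If $\mathbf u(x)\neq\mathbf u(y)$, a shortest path from $x$ to $y$ traverses a cut edge $(v,v')$. Its length is $d(x,v)+1+d(v',y)$, which gives (b). In case (c) the labels differ, and the walk through $\beta(x)$ and $\beta(y)$ attains the bound in (b).

Finally, let $y$ lie on a shortest path from $x$ to $\beta(x)$. The boundary nodes nearest to $y$ include $\beta(x)$, and all of them are nearest to $x$. So $\beta(y)=\beta(x)$, which gives (d). ∎

For a cell $C$, let $m_C=\min\{|C|,D\}$. By (b) and (d), every $x\in C$ has $\rho(x)+1\le m_C$. The cells partition $V$, so concavity gives
$$\sum_C\log m_C\le b\log\Delta. \tag{1}$$

Once depths are subtracted from distances, any one node of a cell can represent the whole cell.

**Lemma 2.** *If a set $Z$ of nodes meets the cell of $q$, then every $z\in Z$ that minimizes $d(q,z)-\rho(z)$ has the same label as $q$.*

**Proof:** By Lemma 1, this quantity is at most $\rho(q)$ when $z$ is in the cell of $q$. It is at least $\rho(q)+1$ when $\mathbf u(z)\ne\mathbf u(q)$. ∎

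The *voting algorithm* guesses the depths. A *hypothesis* $h$ is a set of pairs $(z,a)$, where $z$ is an earlier query and $a\ge0$ is an integer. On query $q$, it finds the pair minimizing $d(q,z)-a$, preferring older nodes in ties, and votes for $\mathbf u(z)$. The empty hypothesis casts no vote and is always counted as wrong.

The algorithm starts with the empty hypothesis, of weight 1, and predicts a label whose voters have the largest total weight. It changes nothing after a correct prediction. After a mistake on $q$, it replaces each wrong hypothesis $h$, of weight $w$, by the hypotheses
$$h\cup\{(q,a)\}\quad\text{of weight}\quad w\,\eta\,p_h(a),\qquad a=0,1,2,\dots$$
Here $0<\eta<1$, and the numbers $p_h(a)\ge 0$, which may depend on $q$, sum to at most 1.

We begin with parameters that require no knowledge of $G$.

**Theorem 1.** *With $\eta=1/2$ and $p_h(a)=1/((a+1)(a+2))$, the voting algorithm makes at most $5b\log(2\Delta)$ mistakes.*

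**Proof:** First consider general parameters. When the algorithm errs, the wrong hypotheses hold at least half of the weight. After $M$ mistakes, the total weight is therefore at most $((1+\eta)/2)^M$.

Follow one hypothesis through the execution. Start with the empty one, and whenever the current one is replaced on a query $q$, move to its extension by $(q,\rho(q))$. By Lemma 2, this happens only when it has no node in the cell of $q$. Thus the nodes $z_1,z_2,\dots$ that it acquires lie in distinct cells. Let $h_i$ be this hypothesis just before it acquires $z_i$. Its final weight is at most the total weight, so
$$M\log\frac{2}{1+\eta}\;\le\;\sum_i\log\frac{1}{\eta\,p_{h_i}(\rho(z_i))}. \tag{2}$$

With the stated parameters, the term for $z_i\in C$ is at most $\log(4m_C^2)$. By (1), we obtain $M\log(4/3)\le 2b\log(2\Delta)$. The theorem follows because $2/\log(4/3)<5$. ∎

Only finitely many hypotheses need to be kept. Until the second mistake, all of them vote for the first label. From then on, every query $z$ has a known distance to some query $z'$ with another label. We may discard the hypotheses containing a pair $(z,a)$ with $a\ge d(z,z')$, because Lemma 1(b) shows that the hypothesis followed in the proof is not among them.

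The proof pays for a depth on each side of a cut edge. By Lemma 1(c), one of these depths determines the other, and this leads to a sharper bound.

**Theorem 2.** *Given $n\ge4$, the parameters can be chosen so that the voting algorithm makes at most $k\log n+O(k\log\log n)$ mistakes.*

**Proof:** There are at most $n$ rounds, so assume $k\le n$. Let $\eta=1/\log n$ and $H_n=\sum_{i=1}^n1/i$. For $0\le a<n$, put
$$p_h(a)=\frac{1}{2H_n(a+1)}+\frac{|\{(z,a')\in h:\ d(q,z)=a+a'+1\}|}{2|h|},$$
omitting the second term when $h$ is empty. Put $p_h(a)=0$ for $a\ge n$. These numbers sum to at most 1.

Call $z_i$ *paired* if a cut edge joins $\beta(z_i)$ to $\beta(z_j)$ for some $j<i$, and *free* otherwise. The nodes $\beta(z_i)$ are distinct, so each cut edge accounts for at most one paired node. Hence at most $k$ nodes are paired. By Lemma 1(c), each of them has
$$p_{h_i}(\rho(z_i))\ge \frac1{2b}\ge\frac1{4k}.$$

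Every $\beta(z_i)$ is an end of a cut edge, and no cut edge joins the boundary nodes of two free nodes. So the number $f$ of free nodes is also at most $k$. A free node in cell $C$ has $p_{h_i}(\rho(z_i))\ge1/(2H_n|C|)$. The sum of $\log|C|$ over their cells is at most $f\log(n/f)$. This is at most $k\log(en/k)$, since $x\log(en/x)$ increases on $(0,n]$.

The right side of (2) is therefore at most
$$k\log(4k)+k\log(2H_n)+k\log(en/k)+2k\log\log n=k\log n+O(k\log\log n).$$
Dividing by $\log(2/(1+\eta))$ multiplies this by $1+O(1/\log n)$. ∎

For comparison, we recall the usual lower bound. In a known $n$-node path, take $k$ edge-disjoint subpaths with $\lfloor(n-1)/k\rfloor$ edges each. Hide one cut edge in each, and let two labels alternate. By binary search, Nature forces $k\lfloor\log((n-1)/k)\rfloor$ mistakes on any deterministic algorithm. Thus, in the worst case over $n$-node graphs with at most $k$ cut edges, hiding the graph costs only a constant factor. When $k=n^{o(1)}$, the factor is $1+o(1)$.

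The distances do have to be exact. Take two adjacent centers with different labels, and attach each of $n-2$ leaves to one of them, giving it the label of that center. Any two leaves are at distance 2 or 3. If Nature may always report 3, it can force a mistake on every leaf, with $k=1$.

## 3. The nearest-ball algorithm

The voting algorithm may keep exponentially many hypotheses. We now keep only one.

Let $\gamma=1/36$. The algorithm stores some of the queries. Each stored node $z$ has a real *radius* $r(z)\ge0$ and a *step* $\sigma(z)$. The first query is stored with radius 0 and step $\gamma$. On a later query $q$, the algorithm finds a stored node $s$ attaining
$$\delta=\min_z\,\bigl(d(q,z)-r(z)\bigr)$$
and predicts $\mathbf u(s)$. If this is wrong, it does the following, in order.

1. If $\delta\ge0$, it stores $q$ with radius $\delta$ and step $\gamma$.
2. It *shrinks* $s$: it replaces $r(s)$ by $\max\{0,r(s)-\sigma(s)\}$, and then multiplies $\sigma(s)$ by $1+\gamma$.

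The new ball just touches the ball that misled the algorithm, so one of the two radii exceeds the corresponding depth. The algorithm cannot tell which, and it may shrink the wrong ball. We show that this damage is outweighed by progress in the cell of $q$.

**Theorem 3.** *The nearest-ball algorithm makes $O(b\log^2(2\Delta))$ mistakes.*

**Proof:** Let $\varepsilon(z)=r(z)-\rho(z)$ be the current *excess* of a stored node. Write $r_0(z)$ and $\varepsilon_0(z)$ for its radius and excess at the time it is stored. Call $z$ *large* while $\varepsilon(z)\ge1/2$, and *small* otherwise. Radii never grow, so a small node stays small. Let $A$ be the set of nodes that are large when stored.

We start with three observations. First, on a mistake with query $q$ and source $s$, Lemma 1(b) gives
$$(\delta-\rho(q))+\varepsilon(s)=d(q,s)-\rho(q)-\rho(s)\ge1 .$$
If $s$ is small, then $q$ is stored and belongs to $A$. Hence at most $|A|$ mistakes have a small source.

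Second, suppose that $z$ is still large after $j$ shrinks. Its radius is positive, so it has never been truncated at zero. It has therefore decreased by exactly $(1+\gamma)^j-1$, and
$$\sigma(z)/\gamma=(1+\gamma)^j=1+\varepsilon_0(z)-\varepsilon(z)\le\varepsilon_0(z)+\tfrac12\le2\varepsilon_0(z). \tag{3}$$
Since $\varepsilon_0(z)\le r_0(z)$, the node $z$ is the source of at most $1+\log_{1+\gamma}(2r_0(z))$ mistakes while it is large. The total number $M$ of mistakes thus satisfies
$$M\le1+2|A|+\frac{1}{\log(1+\gamma)}\sum_{z\in A}\log(2r_0(z)). \tag{4}$$

Third, every $B\subseteq A$ satisfies
$$\sum_{z\in B}\log(2r_0(z))\le\max\{|B|,b\}\,\log(11\Delta). \tag{5}$$
To see this, note that radii are nonnegative, so $r_0(z)$ is at most the distance from $z$ to any node stored earlier. In particular, the sum is at most $|B|\log(2D)$. Now let $R$ be the $i$-th largest initial radius in $B$. The $i$ nodes of $B$ with the largest initial radii, together with $q_1\notin A$, are pairwise at distance at least $R$. A walk around a spanning tree visits them all and has length less than $2n$, so $R\le2n/i$. With $J=\max\{|B|,b\}\le n$, the sum is then at most
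$$\sum_{i=1}^{J}\log(4n/i)\le J\log(4en/J)\le J\log(11n/b).$$
This proves (5).

It remains to show that $|A|=O(b\log(2\Delta))$. For a stored node, define
$$g(z)=\begin{cases}\varepsilon_0(z)/6&\text{if $z$ is large,}\\[2pt] \max\{0,-\varepsilon(z)\}+\sigma(z)&\text{if $z$ is small.}\end{cases}$$
In both cases $g(z)\ge\gamma$. Call a cell *occupied* if it contains a stored node, and let $g(C)$ be the least value of $g$ in an occupied cell $C$. We follow the potential
$$\Psi=\sum_{C\text{ occupied}}\log\bigl(g(C)/\gamma\bigr),$$
which starts at 0 and is never negative. Four kinds of events can change it.

*A large node $z$ is shrunk.* If it stays large, $g(z)$ is unchanged. Otherwise, let $\sigma$ be the step just used. The new excess is at least $-\sigma$. By (3), the new value of $g(z)$ is at most
$$\sigma+(1+\gamma)\sigma\le3\sigma\le6\gamma\,\varepsilon_0(z)=\varepsilon_0(z)/6 .$$
So $\Psi$ does not increase.

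*A small node $z$ is shrunk.* Then $g(z)$ increases by at most $(1+\gamma)\sigma(z)\le2g(z)$, so $\Psi$ increases by at most $\log3$. By the first observation, this happens at most $|A|$ times.

*A node $q$ is stored in an occupied cell $C$.* This cannot increase $\Psi$. Suppose that $q\in A$. For every node $z$ already stored in $C$, the choice of $\delta$ and Lemma 1(a) give
$$\tfrac12\le\varepsilon_0(q)\le d(q,z)-r(z)-\rho(q)\le\rho(z)-r(z)=-\varepsilon(z).$$
Each such $z$ is therefore small and has $g(z)\ge\varepsilon_0(q)=6g(q)$. In this case $\Psi$ decreases by at least $\log6$.

*A node $q$ is the first one stored in its cell $C$.* If $q$ is small, then $g(q)\le\rho(q)+\gamma\le m_C$, and $\Psi$ increases by at most $\log(36m_C)$. If $q$ is large, then $\Psi$ increases by at most $\log(6r_0(q))$.

Let $F$ consist of the nodes of $A$ that were the first ones stored in their cells, so that $|F|\le b$. Adding up all changes gives
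$$0\le|A|\log3-(|A|-|F|)\log6+\sum_C\log(36m_C)+\sum_{z\in F}\log(6r_0(z)).$$
By (1) and (5),
$$|A|\le b\log(36\Delta)+\sum_{z\in F}\log(36r_0(z))=O(b\log(2\Delta)).$$
Now (4), together with (5) for $B=A$, proves the theorem. ∎

The algorithm stores at most one node per mistake, and each round is one pass over the stored nodes. So it also uses only $O(b\log^2(2\Delta))$ distances and arithmetic operations per round.

The bound $O(b\log^2(2D))$ relies only on parts (a) and (b) of Lemma 1, with $m_C=D$. It therefore holds for arbitrary positive edge lengths, provided that every cut edge has length at least 1.

## 4. The label-oblivious algorithm

An algorithm is *label-oblivious* if, in each round $t\ge2$, it chooses an earlier query using only the distances and predicts the label of that query. Its choices must then serve all labellings of $G$ at once.

We need one more notion. Two ordered pairs of nodes $(x,y)$ and $(x',y')$ *conflict* if
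$$d(x,x')+d(y,y')<d(x,y)+d(x',y').$$
A set of ordered pairs is *conflict-free* if no two of its members conflict. Part (a) of the next lemma is the classical 2-opt argument [8].

**Lemma 3.** *(a) Any $m\ge2$ nodes have a cyclic order whose $m$ consecutive ordered pairs are conflict-free.*

*(b) A conflict-free set contains at most $2k$ pairs $(x,y)$ with $\mathbf u(x)\ne\mathbf u(y)$.*

**Proof:** For (a), take a cyclic order of least total length. If two of its pairs $(x,y)$ and $(x',y')$ conflicted, reversing the section from $y$ to $x'$ would shorten it.

For (b), choose a shortest path from $x$ to $y$ for each differently labelled pair. Among any $2k+1$ such paths, two traverse the same cut edge $(v,v')$ in the same direction. Their pairs satisfy
$$d(x,x')+d(y,y')\le d(x,v)+d(x',v)+d(v',y)+d(v',y')=d(x,y)+d(x',y')-2,$$
so they conflict. ∎

If the distances between all future queries were given in advance, Lemma 3 would supply a spine for them. They are not, and we use these cyclic orders only in the analysis.

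**Theorem 4.** *There is a label-oblivious algorithm that, given $n$, makes $O(k^2\log^2n)$ mistakes.*

**Proof:** For $1\le j\le n$, a *guess of order $j$* is a list of $2j$ triples
$$(\tau,a,\lambda)\in\{1,\dots,n\}\times\{0,\dots,n-1\}\times\{1,\dots,n\},$$
the first of which has $\tau=1$. A guess colors $q_t$ as follows. Among its triples with $\tau\le t$, it takes the first that minimizes $d(q_t,q_\tau)-a$, and uses that triple's color $\lambda$.

A guess of order $j$ is *alive* in round $t$ if every conflict-free set of pairs from $q_1,\dots,q_t$ contains at most $2j$ pairs whose ends it colors differently. For $s<t$, the guess *objects* to the pair $q_s,q_t$, in either order, if it colors them differently and is alive in round $t$. This is determined by the distances known in round $t$.

In any conflict-free set of pairs of queries, a guess of order $j$ objects to at most $2j$ pairs. Indeed, it is alive in the round of the latest query that occurs in those pairs.

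Give each guess $h$ of order $j$ the initial weight $w(h)=n^{-6j-1}$ and the rate $\eta_h=1/(4j\ln n)\le1$. The initial weights sum to at most 1. In round $t\ge2$, the algorithm chooses the source $q_s$, $s<t$, that minimizes
$$\sum_{h\text{ objects to }q_s,q_t}\eta_h\,w(h).$$
Call the minimum $c_t$. The algorithm then multiplies the weight of every guess $h$ that objects to the chosen pair by $1+\eta_h$. This raises the total weight by $c_t$.

Let $w^*(h)$ be the final weights and $W$ their sum. We claim that $W\le2$. Take the $i$ rounds with the largest values of $c_t$, and let $c$ be the least of these values. Apply Lemma 3(a) to their queries together with $q_1$. In each of the $i+1$ consecutive pairs, the later query belongs to one of the chosen rounds, and the earlier one was available as its source. Weights only increase, so the sum of $\eta_hw^*(h)$ over the guesses objecting to that pair is at least $c$. Summing over the pairs, and writing $j_h$ for the order of $h$, we get
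$$(i+1)\,c\le\sum_h2j_h\,\eta_h\,w^*(h)=\frac{W}{2\ln n}.$$
Since $\sum_{i=1}^{n-1}1/(i+1)\le\ln n$, it follows that $\sum_tc_t\le W/2$. Thus $W\le1+W/2$, which proves the claim.

As before, assume $k\le n$. Number the labels that occur in $G$ by integers from $1$ to $n$. For each round $\tau$ in which a cell is queried for the first time, form the triple $(\tau,\rho(q_\tau),\mathbf u(q_\tau))$. There are at most $b\le2k$ such triples, so after repeating one as needed they form a guess $h$ of order $k$.

By Lemma 2, this guess colors every query by its true label. By Lemma 3(b), it is always alive. It therefore objects to the chosen pair on each of the $M-1$ mistakes after the first round, and
$$n^{-6k-1}(1+\eta_h)^{M-1}\le2 .$$
Using $1+\eta_h\ge2^{\eta_h}$, we conclude that $M\le1+4k\ln n\,\bigl(1+(6k+1)\log n\bigr)$. ∎

On a path, 1-NN is efficient, label-oblivious, and optimal up to a constant factor in the worst case. On a general hidden graph we have obtained each of these properties, but with different algorithms. We do not know whether an efficient algorithm can attain the bound of Theorem 1, or whether the factor $k^2$ in Theorem 4 can be reduced to $k$.
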